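\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\B}{\mathbb B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\wG}{\widetilde G}

\title{Sharp Mixing Rates for Stochastic Gradient Descent\\ with Quantile Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Merad and Ga\"iffas proved that Stochastic Gradient Descent (SGD), clipped at the
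$p$-th quantile of the gradient norm, is geometrically ergodic on smooth strongly
convex objectives, even when the gradients have only $q>1$ moments and a small
fraction $\eta$ of them are outliers. They left the speed of convergence open and
conjectured that it is proportional to the step size $\beta$. We determine this
speed. The worst-case mixing time in total variation is of order
$\beta^{-1}e^{\Theta(H)}$, where
$H\asymp 1+(1-p)^{2-2/q}/\beta+\beta^{1-2/q}$. The conjectured order is therefore
correct exactly when $H$ stays bounded, which covers the statistically optimal
tuning under finite variance. In the other regimes it fails, by a factor
exponential in $H$. We also remove the condition number from the restriction on
$\eta$: when the noise moments are uniformly bounded, every $\eta<1/2$ is allowed.
The laws of the noise and of the outliers may depend on the iterate in an arbitrary
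measurable way. We handle this through a parabolic Krylov--Safonov estimate for
Markov chains.
\end{abstract}

\section{Introduction}

Stochastic gradient descent \citep{rm51} with a constant step size does not settle
at a point. Its iterates form a Markov chain, and its long-run behavior is described
by an invariant distribution. A property of this distribution says something about an
actual run only after the chain has mixed, so one needs to know how long mixing takes.

We study this question for streams of gradients that are heavy-tailed and contain
outliers. The problem is
\[
  \min_{\theta\in\R^d}\cL(\theta),
\]
where $\cL$ is $L$-smooth and $\mu$-strongly convex. A query at $\theta$ returns a
vector $G(\theta)$. With probability $1-\eta$ it is an unbiased sample $\wG(\theta)$
of $\nabla\cL(\theta)$, whose error has $L^q$ norm at most
$A_q\|\theta-\theta^\star\|+B_q$. With probability $\eta$ it is arbitrary.
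Quantile-clipped SGD (QC-SGD), introduced by \citet{mg24}, is the iteration
\begin{equation}\label{eq:qcsgd}
  \theta_{t+1}=\theta_t-\beta\min\Big(1,\frac{\tau_{\theta_t}}{\|G(\theta_t)\|}\Big)G(\theta_t),
  \qquad
  \tau_\theta=\inf\big\{s:\PP(\|\wG(\theta)\|\le s)\ge p\big\}.
\end{equation}
Their main theorem \citep[Theorem~1]{mg24} assumes that
\begin{equation}\label{eq:kappa}
  \kappa:=(1-\eta)p\mu-\eta L-(1-p)^{-1/q}A_q\big(1-p(1-\eta)\big)>0
\end{equation}
and that $\beta$ is small. It states that the law of $\theta_T$ is within
$M\rho^T(1+\|\theta_0-\theta^\star\|^2)$ of a unique invariant measure in total
variation, for some $M<\infty$ and $\rho<1$.

This statement has two limitations. First, $M$ and $\rho$ are not quantified, so the
deviation bounds deduced from it come with no sample size. Appendix~C of that paper
conjectures that $\rho\approx1-p\beta\mu$, and its conclusion lists the speed as an
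open problem. Second, condition~\eqref{eq:kappa} forces $\eta<\mu/L$, so
ill-conditioned problems tolerate almost no outliers. We address both points.

\paragraph{Contributions.}
Put $k=\min(q,2)$. Our results are expressed through the quantity
\begin{equation}\label{eq:H}
  H=\frac{(1-p)^{2-2/q}}{\beta\mu}+(\beta\mu)^{1-2/k}.
\end{equation}
\begin{itemize}
\item We prove geometric ergodicity with $\rho=1-\beta\mu e^{-CH}$ and an explicit
prefactor, where $C$ does not depend on $\beta$, $p$ or $\eta$
(Theorem~\ref{thm:main}). If $q\ge2$ and $(1-p)^{2-2/q}\lesssim\beta\mu$, this is the
conjectured order in $\beta$.
\item We prove a matching lower bound $c\beta^{-1}e^{cH}$ on the mixing time, for every
$q>1$ and in every dimension (Theorem~\ref{thm:lower}). For fixed $\eta>0$ and
$\beta\to0$, the conjecture is false even for Gaussian mean estimation, whatever the
value of $M$ (Proposition~\ref{prop:gauss}).
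\item We replace~\eqref{eq:kappa} by a weaker condition in which $L$ does not appear.
For $p=1-\eta$ it reads $\eta^{1-1/q}A_q<(1-2\eta)\mu$. It is necessary up to a factor
which is at most $2^{1/q}$ and tends to $1$ as $\eta\to0$
(Proposition~\ref{prop:breakdown}).
\end{itemize}
Plain SGD is the case $p=1$, $\eta=0$, and both theorems apply to it. Sharpness refers
to the dependence on $\beta$, $p$ and $\eta$, up to the constant in the exponent. That
constant depends on the dimension and on the other problem parameters, and we do not
optimize it.

\paragraph{Related works.}
\citet{ddb20} obtained explicit Wasserstein rates for constant step size SGD under a
co-coercivity assumption on the sampled gradients. Geometric convergence in total
variation was shown by \citet{yu21} and \citet{mg23}, and recently by \citet{evv26}
for a perturbed reshuffling scheme. These proofs combine drift and minorization as in
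\citet{mt09}, and do not identify the order of $1-\rho$. \citet{mg23} raise that
question for plain SGD. Quantitative total variation bounds are known for Euler schemes
with additive noise \citep{em19,hmw22} and with regular multiplicative Gaussian noise
\citep{pp23}. They use the regularity of the transition law in the current state, which
an outlier distribution need not have.

Clipping gives high-probability error bounds under heavy tails \citep{gdg20,sad23}, and
filtering gives error bounds under contamination \citep{dkpp22,glzw24}. These works do
not study convergence in law. The bias caused by clipping is analyzed by \citet{khs23}
for a fixed threshold, and by \citet{sr24} for QC-SGD without outliers. The latter paper
and \citet[Theorem~2]{mg24} use the objective as a Lyapunov function in the non-convex
case. We borrow this choice to remove $L$ from~\eqref{eq:kappa}.

Our main tool comes from the regularity theory of \citet{ks80}. Discrete versions exist
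on lattices and meshes \citep{law91,kt98}. In continuous space, \citet{abp21} prove an
elliptic version for bounded symmetric increments. We need a parabolic version for
non-symmetric increments with only two moments. Knowing no reference for it, we give a
full proof. It adapts the sliding paraboloids of \citet{sav07} and \citet{wan13}, and the
stacked covering argument of Krylov and Safonov as presented by \citet{is13}. The final
step follows the proof of Harris' theorem by \citet{hm11}.

\paragraph{Agenda.}
Section~\ref{sec:prel} gives the assumptions and notation. Section~\ref{sec:main} states
the ergodicity theorem and its consequences. Section~\ref{sec:lower} shows that its rate
and its condition on $\eta$ are sharp. All proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prel}

We write $\|\cdot\|$ for the Euclidean norm, $\B(x,r)$ for the open ball and $\Leb$ for
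Lebesgue measure. Every law indexed by $\theta$ is assumed to be measurable in $\theta$.
No continuity is required.

\begin{assumption}\label{a:obj}
The objective is differentiable, and there are $0<\mu\le L$ such that, for all
$\theta,\theta'$,
\[
  \tfrac\mu2\|\theta'-\theta\|^2\le
  \cL(\theta')-\cL(\theta)-\langle\nabla\cL(\theta),\theta'-\theta\rangle
  \le\tfrac L2\|\theta'-\theta\|^2 .
\]
\end{assumption}
We denote the minimizer by $\theta^\star$ and the condition number by $\chi=L/\mu$.

\begin{assumption}[$\eta$-corruption]\label{a:cor}
Given the past and $\theta_t=\theta$, the law of $G(\theta_t)$ is a mixture. It gives
weight $1-\eta$ to the law of $\wG(\theta)$, and weight $\eta\in[0,1/2)$ to an arbitrary
law depending on $\theta$.
\end{assumption}

\begin{assumption}\label{a:mom}
The noise $\varepsilon_\theta=\wG(\theta)-\nabla\cL(\theta)$ is centered. There are
$q>1$, $A_q\ge0$ and $B_q>0$ such that
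$(\E\|\varepsilon_\theta\|^q)^{1/q}\le A_q\|\theta-\theta^\star\|+B_q$ for all $\theta$.
\end{assumption}

\begin{assumption}\label{a:diff}
For each $R>0$ there is $\varkappa(R)>0$ such that
$\PP(\varepsilon_\theta\in S)\ge\varkappa(R)\Leb(S)$ for all $\theta$ and all Borel sets
$S\subset\B(0,R)$. Moreover, there is $\underline\tau\in(0,\infty)$ such that
$\tau_\theta\ge\underline\tau$ for all $\theta$.
\end{assumption}

These are the hypotheses of \citet{mg24}, except that we list the bound
$\tau_\theta\ge\underline\tau$ explicitly. Their proof uses it too. It cannot be dropped,
since $\theta$ is absorbing when $\wG(\theta)$ has an atom of mass $p$ at zero. It is
automatic for $p$ close to one. Indeed
$\PP(\|\wG(\theta)\|>1/2)\ge\varkappa(1)\Leb(\B(0,1))/2$, so we can take
$\underline\tau=1/2$ whenever $1-p$ is smaller than this number.

We take $0<p\le1-\eta$ throughout. The value $p=1$ means that $\eta=0$ and that nothing is
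clipped. Set
\[
  \bar p=1-p,\qquad a=A_q/\mu,\qquad w=(1-\eta)\bar p-\eta .
\]
The \emph{bias level} $b$ and the \emph{margin} $\gamma$ are defined by
\begin{equation}\label{eq:gamma}
\begin{aligned}
  &b=\eta\,\bar p^{-1/q},
  &&\gamma=1-2\eta-ab
  &&\text{if }w\le0,\\
  &b=(1-\eta)\bar p^{1-1/q}+wp^{-1/q},\quad
  &&\gamma=1-2\eta-a(1-\eta)\bar p^{1-1/q}-w\min(1,ap^{-1/q})\quad
  &&\text{if }w>0,
\end{aligned}
\end{equation}
with $b=0$ if $p=1$. In both cases
\begin{equation}\label{eq:b}
  \tfrac12\bar p^{1-1/q}\le b\le2p^{-1/q}\bar p^{1-1/q}.
\end{equation}
The main example is $p=1-\eta$, for which $b=\eta^{1-1/q}$ and
$\gamma=1-2\eta-a\eta^{1-1/q}$.

Let $P_{\beta,p}$ be the transition kernel of~\eqref{eq:qcsgd}, so that $\theta_T$ has law
$\delta_{\theta_0}P_{\beta,p}^T$. For a kernel $P$ we write
$Pf(x)=\int f(y)P(x,dy)$. The total variation distance is
$\|\nu-\nu'\|_\tv=\sup_S|\nu(S)-\nu'(S)|$. It does not increase when the same kernel is
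applied to both measures.

\section{Strongly Convex Objectives}\label{sec:main}

Our main result quantifies both constants in the geometric ergodicity of QC-SGD. It
involves the radius
\begin{equation}\label{eq:r}
  r=\frac{B_q}{\mu}\Big(\frac b\gamma+\sqrt\chi\,\Big(\frac4\gamma\Big)^{1/k}(\beta\mu)^{1-1/k}\Big),
\end{equation}
which will also bound the stationary error.

\begin{theorem}[Geometric ergodicity with a sharp rate]\label{thm:main}
Let Assumptions~\ref{a:obj}--\ref{a:diff} hold, and let $0<p\le1-\eta$ be such that
$\gamma>0$. Suppose that
\begin{equation}\label{eq:step}
  (\beta\mu)^{k-1}\le\frac{\gamma}{32\,\chi^{k/2}(1+a)^k}.
\end{equation}
Then $P_{\beta,p}$ has a unique invariant probability measure $\pi_{\beta,p}$. For all
$\theta_0\in\R^d$ and $T\ge0$,
\[
  \big\|\delta_{\theta_0}P_{\beta,p}^T-\pi_{\beta,p}\big\|_\tv
  \le2\Big(1+\frac{\chi\|\theta_0-\theta^\star\|^2}{r^2}\Big)
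  \big(1-\beta\mu\,e^{-CH}\big)^T ,
\]
where $H$ is given by~\eqref{eq:H}. The constant $C$ depends only on
$d,q,\mu,L,A_q,B_q,\varkappa,\underline\tau$ and on a positive lower bound for
$\min(\gamma,p)$.
\end{theorem}

The proof is in Appendix~\ref{sec:pf-main}. A drift inequality confines the chain to a
ball of radius of order $r$. Inside this ball, outliers and clipping can cancel or reverse
the pull towards $\theta^\star$, so two copies of the chain must meet by diffusion. In
$1/\beta$ steps the diffuse part of the noise covers a distance of order $\sqrt\beta$, and
$H$ is of order $r^2/\beta$. We show that a crossing of the ball has probability at least
$e^{-CH}$. For $q\ge2$, it remains to show that two chains at distance $\sqrt{\beta/H}$ can
be coupled with probability bounded away from zero. Steering both into one ball of radius
$\beta$ would lose a power of $\beta$. The Krylov--Safonov estimate avoids this loss.

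The condition $\gamma>0$ is weaker than~\eqref{eq:kappa}, because $\gamma\mu\ge\kappa$.
Indeed, since $L\ge\mu$,
\[
  \kappa/\mu\le(1-\eta)p-\eta-a\eta\bar p^{-1/q}-a(1-\eta)\bar p^{1-1/q}.
\]
The right side is at most $\gamma$ in both cases of~\eqref{eq:gamma}; in the second case,
use $1-2\eta-w=(1-\eta)p$. If $A_q=0$, then $\gamma=1-2\eta$, and every $\eta<1/2$ is
admissible whatever the conditioning.

For $q\ge2$, condition~\eqref{eq:step} is $\beta\le\gamma/(32L(1+a)^2)$. It has the usual
order $1/L$ when $a$ and $1/\gamma$ are bounded. It can be more restrictive than the step
size condition of \citet{mg24}, notably when $a$ and $\chi$ are both large. This does not
affect the regime $\beta\to0$, in which the question of the speed arises.

The drift inequality also controls the error, with explicit constants.

\begin{proposition}\label{prop:error}
In the setting of Theorem~\ref{thm:main}, for every $T\ge0$,
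\[
  \E\|\theta_T-\theta^\star\|^k\le
  (1-\gamma\beta\mu/4)^T\big(r^2+\chi\|\theta_0-\theta^\star\|^2\big)^{k/2}+16r^k .
\]
For $\theta\sim\pi_{\beta,p}$ we have $\E\|\theta-\theta^\star\|^k\le16r^k$.
\end{proposition}

Under finite variance, $H$ is bounded precisely when the bias term in~\eqref{eq:r} is at
most a constant times the other term. Balancing the two terms therefore gives both the best
order of error and fast mixing. In the next statement, constants have the same dependence
as in Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:tuning}
Let Assumptions~\ref{a:obj}--\ref{a:diff} hold with $q\ge2$, and suppose that $\gamma>0$.
\begin{itemize}
\item Let $\eta>0$, $p=1-\eta$ and $\beta=\eta^{2-2/q}\gamma/(32L(1+a)^2)$. Then, for
$\theta\sim\pi_{\beta,p}$,
\[
  \E\|\theta-\theta^\star\|^2\le\Big(\frac{6\eta^{1-1/q}B_q}{\gamma\mu}\Big)^2 .
\]
For $\epsilon\in(0,1)$, the law of $\theta_T$ is within $\epsilon$ of $\pi_{\beta,p}$ in
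total variation once
\[
  T\ge C\eta^{-(2-2/q)}\log\frac{2+\|\theta_0-\theta^\star\|}{\eta\epsilon}.
\]
\item Let $\eta=0$ and $1-p\le(\beta\mu)^{q/(2q-2)}$, and let~\eqref{eq:step} hold. Then
Theorem~\ref{thm:main} holds with the rate $1-c\beta\mu$. For $\beta=3\log T/(c\mu T)$ and
$T$ large enough, the law of $\theta_T$ is within $(1+\|\theta_0-\theta^\star\|^2)/T$ of
$\pi_{\beta,p}$, and $r^2\le C\log T/T$.
\end{itemize}
\end{corollary}

Both results are proved in Appendix~\ref{sec:pf-cor}. The first item has the error bound of
\citet[Proposition~1]{mg24}, whose order in $\eta$ is optimal, with $\kappa$ replaced by the
larger number $\gamma\mu$. It uses a smaller step size, and it adds a sample size. The second
item justifies the step size of order $\log T/T$, which \citet[Appendix~C]{mg24} propose
conditionally on their conjecture.

\section{Lower Bounds}\label{sec:lower}

The factor $e^{-CH}$ in Theorem~\ref{thm:main} cannot be avoided, even for the simplest
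objective.

\begin{theorem}[Slow mixing]\label{thm:lower}
Fix $d\ge1$ and $q>1$, and let $\cL(\theta)=\|\theta\|^2/2$. There are $B_q$, $\varkappa$,
$\underline\tau$ and $c>0$, depending only on $d$ and $q$, with the following property.
Whenever $0<\beta\le c$ and $0\le\eta\le1-p\le c$, there are gradient laws satisfying
Assumptions~\ref{a:cor}--\ref{a:diff} with $A_q=0$, and a point $\theta_0$ with
$\|\theta_0\|\le14\sqrt{\beta H}$, such that
\[
  \big\|\delta_{\theta_0}P_{\beta,p}^T-\pi_{\beta,p}\big\|_\tv>\frac14
  \qquad\text{for all }T\le\frac c\beta\,e^{cH}.
\]
\end{theorem}

The proof, in Appendix~\ref{sec:pf-lower}, uses rare large gradients to create a second
metastable region. For these starting points the prefactor in Theorem~\ref{thm:main} is
bounded, so the two theorems match. As $\beta\to0$ with $1-p$ small, the worst-case mixing
time from distance $O(r)$ is as follows.
\begin{center}
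\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Moments & Regime & Mixing time\\
\hline
$q\ge2$ & $(1-p)^{2-2/q}\lesssim\beta$ & $\Theta(\beta^{-1})$\\
$q\ge2$ & $(1-p)^{2-2/q}\gg\beta$ & $\beta^{-1}\exp\Theta\big((1-p)^{2-2/q}/\beta\big)$\\
$1<q<2$ & $1-p\gtrsim\beta$ & $\beta^{-1}\exp\Theta\big((1-p)^{2-2/q}/\beta\big)$\\
$1<q<2$ & $1-p\lesssim\beta$ & $\beta^{-1}\exp\Theta\big(\beta^{1-2/q}\big)$\\
\hline
\end{tabular}
\end{center}
In particular, with infinite variance no choice of $p$ close to one guarantees a mixing time
polynomial in $1/\beta$. This includes plain SGD. The slowdown concerns the law of the
iterates only. By Proposition~\ref{prop:error}, the error still decreases to the level $r$
at a rate of order $\gamma\beta\mu$.

A lower bound on the mixing time leaves open the possibility of a good $\rho$ with a very
large $M$. The next example rules this out.

\begin{proposition}\label{prop:gauss}
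Let $d=1$, $\cL(\theta)=\theta^2/2$ and $\wG(\theta)=\theta+Z$, where $Z$ is standard
Gaussian. Fix $\eta\in(0,1/2)$ and $p\in(0,1-\eta]$, and let the outlier at $\theta$ be
$-2\theta/\eta$. There are $c>0$ and $\theta_0$ such that, for all small enough $\beta$ and
all $T\ge0$,
\[
  \big\|\delta_{\theta_0}P_{\beta,p}^T-\pi_{\beta,p}\big\|_\tv\ge\tfrac12\big(1-2e^{-c/\beta}\big)^{T+1}.
\]
\end{proposition}

This is proved in Appendix~\ref{sec:pf-gauss}. For $p=1-\eta$ and $\eta\le1/3$, the example
satisfies~\eqref{eq:kappa}. Hence neither the conjecture $\rho\approx1-p\beta\mu$ nor the
weaker estimate $\rho\approx1-(p\beta\mu)^3$ discussed by \citet[Appendix~C]{mg24} holds in
the full generality of their theorem.

Finally, the condition $\gamma>0$ is close to necessary at $p=1-\eta$. The proof is in
Appendix~\ref{sec:pf-break}.

\begin{proposition}\label{prop:breakdown}
Let $d=1$, $\cL(\theta)=\theta^2/2$, $\eta\in(0,1/2)$ and $p=1-\eta$. Suppose that
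\[
  \eta^{1-1/q}A_q>(1-2\eta)\Big(1+\Big(\frac\eta{1-\eta}\Big)^{q-1}\Big)^{1/q}.
\]
Then there are gradient laws satisfying Assumptions~\ref{a:cor}--\ref{a:diff} such that
$\PP(\theta_t\to\infty)\ge1/2$ for all small enough $\beta$ and all large enough $\theta_0$.
\end{proposition}

\section{Conclusion}

We determined the worst-case speed of convergence of QC-SGD in total variation, as a function
of the step size, the quantile and the corruption rate. We also showed that the admissible
corruption rate does not depend on the smoothness constant. Under finite variance, the chain
mixes in order $1/\beta$ steps as long as its fluctuations dominate its bias. A smaller step
size does not improve the order of the error bound, and it can make mixing exponentially slow.

Like the theorem they improve, our results concern the exact quantile $\tau_\theta$. Extending
them to rolling quantiles, and finding the true dependence of $C$ on the dimension, are
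natural next questions.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Preliminary lemmas}

In this subsection the hypotheses of Theorem~\ref{thm:main} are in force. For fixed $\theta$,
write $g=\nabla\cL(\theta)$. Let $Y$ be the clipped, possibly corrupted gradient, so that the
next iterate is $\theta-\beta Y$. The first lemma refines \citet[Lemma~2]{mg24} by bounding the
effects of clipping and of the outliers together.

\begin{lemma}\label{lem:clip}
We have
\[
  \langle g,\E Y\rangle\ge\gamma\|g\|^2-bB_q\|g\|,\qquad
  \|\E Y\|\le2\|g\|+bB_q,\qquad
  \E\|Y\|^k\le2\big((1+a)\|g\|+B_q\big)^k .
\]
\end{lemma}

\begin{proof}
Since $\|g\|\ge\mu\|\theta-\theta^\star\|$, the $L^q$ norm of $\varepsilon_\theta$ is at most
$\sigma=a\|g\|+B_q$. If $p=1$, then $Y=\wG(\theta)$ and the claims are clear. Let $p<1$.

Put $D=\|\wG(\theta)\|-\|g\|$, so that $|D|\le\|\varepsilon_\theta\|$. Its $p$-th quantile is
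$z=\tau_\theta-\|g\|$. We have $\PP(D\le z)\ge p$, $\PP(D\ge z)\ge\bar p$ and
$\tau_\theta\ge0$. Markov's inequality gives
\[
  -\min\big(\|g\|,p^{-1/q}\sigma\big)\le z\le\bar p^{-1/q}\sigma .
\]
Let $Q$ be the quantile function of $D$. By H\"older's inequality,
\[
  \E(D-z)_+=\int_p^1(Q(s)-z)\,ds\le\bar p^{1-1/q}\sigma-\bar pz .
\]
Clipping moves a clean sample by $(D-z)_+$, and a clipped outlier has norm at most $\|g\|+z$.
Therefore
\[
  \|\E Y-(1-\eta)g\|\le\eta\|g\|+(1-\eta)\bar p^{1-1/q}\sigma-wz .
\]
If $w\le0$, use $z\le\bar p^{-1/q}\sigma$. If $w>0$, use
$-z\le\min(1,ap^{-1/q})\|g\|+p^{-1/q}B_q$. In both cases~\eqref{eq:gamma} gives
\[
  \|\E Y-(1-\eta)g\|\le(1-\eta-\gamma)\|g\|+bB_q ,
\]
which implies the first two claims. For the third, note that
$\eta\tau_\theta^k\le\bar p\,\tau_\theta^k\le\E\|\wG(\theta)\|^k$. Hence
$\E\|Y\|^k\le2\E\|\wG(\theta)\|^k\le2(\|g\|+\sigma)^k$.
\end{proof}

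Define
\[
  V(\theta)=\Big(r^2+\frac2\mu\big(\cL(\theta)-\cL(\theta^\star)\big)\Big)^{1/2},\qquad
  W=(V/r)^k\ge1,\qquad\lambda=\gamma\beta\mu/4 .
\]
By Assumption~\ref{a:obj},
\begin{equation}\label{eq:W}
  \|\theta-\theta^\star\|^k/r^k\le W(\theta)\le\big(1+\chi\|\theta-\theta^\star\|^2/r^2\big)^{k/2}.
\end{equation}

\begin{lemma}\label{lem:drift}
We have $P_{\beta,p}W\le(1-\lambda)W+16\lambda$. Consequently
$P_{\beta,p}^TW\le(1-\lambda)^TW+16$ for all $T$.
\end{lemma}

\begin{proof}
On a Euclidean space, the gradient of $\|\cdot\|^k$ is $(k-1)$-H\"older with constant
$2^{2-k}k$ \citep{rn20}. Integrating, for $x\neq0$,
\[
  \|x+y\|^k\le\|x\|^k+k\|x\|^{k-2}\langle x,y\rangle+2\|y\|^k .
\]
Write $V=V(\theta)$, and recall that
$2\mu(\cL(\theta)-\cL(\theta^\star))\le\|g\|^2\le2L(\cL(\theta)-\cL(\theta^\star))$. By the
upper bound, there is $x\in\R^{d+1}$ of norm $V$ whose first $d$ coordinates are
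$g/\sqrt{L\mu}$. With $y=(-\sqrt\chi\beta Y,0)$, smoothness gives
\[
  V(\theta-\beta Y)^2\le V^2-\frac{2\beta}\mu\langle g,Y\rangle+\chi\beta^2\|Y\|^2=\|x+y\|^2 .
\]
It follows that
\begin{equation}\label{eq:onestep}
  \E V(\theta-\beta Y)^k\le V^k-\frac{k\beta}\mu V^{k-2}\langle g,\E Y\rangle
  +2\chi^{k/2}\beta^k\E\|Y\|^k .
\end{equation}
Let $\Gamma^2=\|g\|^2+\mu^2r^2$, so that $\Gamma\ge\mu V$. Since $bB_q\le\gamma\mu r$,
Lemma~\ref{lem:clip} gives $\langle g,\E Y\rangle\ge\gamma\Gamma^2/2-\gamma\mu^2r^2$. As
$V\ge r$ and $1<k\le2$, the middle term of~\eqref{eq:onestep}, with its sign, is at most
\[
  -\frac{\gamma\beta}{2\mu}V^{k-2}\Gamma^2+2\gamma\beta\mu r^k .
\]
Next, $\|g\|^k\le\Gamma^k\le(\mu V)^{k-2}\Gamma^2$. By Lemma~\ref{lem:clip},
\eqref{eq:step} and~\eqref{eq:r}, the last term of~\eqref{eq:onestep} is at most
\[
  8\chi^{k/2}\beta^k\big((1+a)^k\|g\|^k+B_q^k\big)
  \le\frac{\gamma\beta}{4\mu}V^{k-2}\Gamma^2+2\gamma\beta\mu r^k .
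\]
Adding these bounds and using $\Gamma\ge\mu V$ again, we get
$\E V(\theta-\beta Y)^k\le(1-\lambda)V^k+16\lambda r^k$.
\end{proof}

\subsection{Preliminary estimates for Markov chains}

Here $(X_t)$ is any Markov chain on $\R^d$, with kernel $P$. Fix $k\in(1,2]$,
$\delta\in(0,1)$ and $\Lambda\ge1$. Unless indicated otherwise, constants in this subsection
depend only on $d$, $\delta$ and $\Lambda$.

\begin{definition}\label{def:reg}
The kernel is \emph{$v$-regular} at $x$ if, given $X_0=x$, the increment $\xi=X_1-x$ satisfies
\[
  \PP(\xi\in S)\ge\delta\Leb(S)\ \text{ for all Borel }S\subset[-3,3]^d,\qquad
  \E\|\xi\|^k\le\Lambda,\qquad\|\E\xi\|\le\Lambda v .
\]
\end{definition}

A $v$-regular kernel is also $v'$-regular for $v'\ge v$. The next lemma bounds the cost of
following a segment at speed $v$.

\begin{lemma}\label{lem:tube}
Let $n\ge1$ be real and let $n^{1-k}\le v\le1$. Let $T\ge1$ be an integer and let
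$\|x-y\|\le vT$. If $P$ is $v$-regular at all points within distance $n$ of the segment
$[x,y]$, then
\[
  P^T\big(x,\B(y,n)\big)\ge e^{-Cv^2T}.
\]
\end{lemma}

\begin{proof}
Let $Z_t=X_t-x-t(y-x)/T$ and $\phi(z)=(1-\|z\|^2/n^2)_+$. We claim that, for $t<T$ and
$\|z\|<n$,
\begin{equation}\label{eq:barrier}
  \E\big[\phi(Z_{t+1})^2\mid Z_t=z\big]\ge e^{-Cv^2}\phi(z)^2 .
\end{equation}
This inequality is trivial for $\|z\|\ge n$. Iterating it gives
$\PP(\|Z_T\|<n)\ge\E\phi(Z_T)^2\ge e^{-Cv^2T}$, as required.

Given $Z_t=z$, write $Z_{t+1}=z+\zeta$. The law of $\zeta$ dominates $\delta\Leb$ on the unit
ball. Also $\|\E\zeta\|\le2\Lambda v$ and $\E\|\zeta\|^k\le4\Lambda$. For every $h\in\R^d$,
\[
  \phi(z+h)\ge\phi(z)-2\langle z,h\rangle/n^2-3\|h\|^k/n^k .
\]
For $\|h\|\le n$ this follows by expanding the square. For $\|h\|>n$ the right side is at most
$1-\|h\|/n<0$. Since $n^{-k}\le v/n$, we obtain $\E\phi(z+\zeta)\ge\phi(z)-16\Lambda v/n$.
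As $\phi\ge0$, this implies
\begin{equation}\label{eq:var}
  \E\phi(z+\zeta)^2\ge\phi(z)^2-32\Lambda\frac vn\phi(z)+\mathrm{Var}\,\phi(z+\zeta).
\end{equation}
Put $c_0=\delta\Leb(\B(0,1/8))$.

Suppose first that $\|z\|<n/2$. Then $\phi(z)\ge3/4$. Since $1/n\le v$, the right side
of~\eqref{eq:var} is at least $(1-43\Lambda v^2)\phi(z)^2$. Moreover $\phi\ge1/2$ on
$\B(z,1/8)$, so $\E\phi(z+\zeta)^2\ge c_0/4$.

Suppose now that $n/2\le\|z\|<n$, and let $e=z/\|z\|$. The point $z+\zeta$ falls in each of
the balls $S_1=\B(z-e/8,1/8)$ and $S_2=\B(z-e/2,1/8)$ with probability at least $c_0$. Points
of $S_1$ have norm between $\|z\|-1/4$ and $\|z\|$. Points of $S_2$ have norm at most
$\|z\|-3/8$. So the values of $\phi$ on $S_2$ exceed those on $S_1$ by at least
\[
  \frac{2\|z\|-5/8}{8n^2}\ge\frac3{64n}.
\]
The variance in~\eqref{eq:var} is therefore at least $c_1/n^2$. By Young's inequality, the
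right side of~\eqref{eq:var} is at least $(1-(16\Lambda)^2v^2/c_1)\phi(z)^2$. Moreover
$\phi\ge\phi(z)$ on $S_1$, so $\E\phi(z+\zeta)^2\ge c_0\phi(z)^2$.

In both cases $\E\phi(z+\zeta)^2\ge\max(c_0/4,1-C_1v^2)\,\phi(z)^2$. This
gives~\eqref{eq:barrier}: use the second term of the maximum if $C_1v^2\le1/2$, and the first
otherwise.
\end{proof}

We now prove the estimate of Krylov--Safonov type. Its constant does not depend on the
scale $N$.

\begin{lemma}\label{lem:ks}
Let $k=2$, let $N\ge1$ be a power of two, and let $\cK=[0,N)^d$. If $P$ is $(1/N)$-regular on
$[-N,2N]^d$, then
\[
  \big\|P^{3N^2}(x,\cdot)-P^{3N^2}(x',\cdot)\big\|_\tv\le1-c\qquad\text{for all }x,x'\in\cK,
\]
where $c>0$ depends only on $d$, $\delta$ and $\Lambda$.
\end{lemma}

\begin{proof}
Fix a Borel set $S$. For integers $t\le3N^2$, put $u(t,x)=P^{3N^2-t}(x,S)$. Then $u\ge0$ and
$u(t,\cdot)=Pu(t+1,\cdot)$. It suffices to show that $u(0,\cdot)\ge c$ on all of $\cK$,
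possibly after replacing $S$ by its complement.

\medskip\noindent\emph{Step 1: notation and two travel bounds.}
A \emph{unit cube} is a set $z+[0,1)^d\subset\cK$ with $z\in\Z^d$. We write $I(y)$ for the one
containing $y$. A \emph{cell} is a set $\{t\}\times I$, where $I$ is a unit cube and $t<3N^2$
is an integer. A cell is \emph{$h$-high} if $u\ge h$ at each of its points.

For a power of two $n\le N$, a \emph{box} of side $n$ is the set of the $n^{d+2}$ cells in
$[t_0,t_0+n^2)\times(z+[0,n)^d)$. Here $t_0\in n^2\Z$, $t_0<3N^2$ and $z\in n\Z^d\cap\cK$. Two
boxes are nested or disjoint. A box of side $n<N$ lies in a unique box of side $2n$, its
\emph{parent}. We write $|E|$ for the number of cells in $E$.

Let $x,y\in\cK$ and $T\ge1$. First,
\begin{equation}\label{eq:T1}
  P^T(x,\cdot)\ge\delta^T\Leb|_{I(y)}\qquad\text{if }\|x-y\|_\infty\le2T .
\end{equation}
To see this, cut $[x,y]$ into $T$ equal pieces. Points in the unit cubes of two consecutive
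endpoints are at sup-distance less than $3$, so the minorization in Definition~\ref{def:reg}
applies at each step. Second, for $4\sqrt d\le M\le n\le N$,
\begin{equation}\label{eq:T2}
  P^T\big(x,\B(y,n/M)\big)\ge e^{-CM^2T/n^2}\qquad
  \text{if }\|x-y\|_\infty\le2n\text{ and }T\ge n^2/2 .
\end{equation}
This is Lemma~\ref{lem:tube} with radius $n/M$ and speed $M/n$.

\medskip\noindent\emph{Step 2: a box of almost only high cells gives a lower bound at earlier times.}
We show that there are $\sigma\in(0,1)$ and, for each integer $m\ge1$, a constant
$c_m\in(0,1)$ with the following property. Consider a box with side $n$, initial time $t_0$ and
spatial center $y_*$. If $h>0$ and more than a fraction $1-\sigma$ of its cells are $h$-high,
then
\begin{equation}\label{eq:dense}
  u(t,x)\ge c_mh\qquad\text{for }t_0-mn^2\le t<t_0,\quad x\in\cK,\quad\|x-y_*\|_\infty\le2n .
\end{equation}
It is important that $\sigma$ does not depend on $m$.

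Let $\Lambda_1=3\Lambda$ and $n_0=\max(16\sqrt d,8\sqrt{\Lambda_1})$. We will take
$\sigma\le n_0^{-d-2}$. If $n\le n_0$, all cells of the box are then $h$-high.
Apply~\eqref{eq:T1} with $y=y_*$ and $T=t_0+n^2-1-t$. Since $n^2\le T\le(m+1)n_0^2$, this
gives~\eqref{eq:dense}.

Let $n>n_0$. Multiplying $u$ by a constant within this step, we may assume $h=n^2$. Put
$t_1=t_0+n^2/2$. It suffices to prove that
\begin{equation}\label{eq:claim}
  u(t_1,\cdot)\ge n^2/64\quad\text{on }\B(y_*,n/16),
\end{equation}
because~\eqref{eq:T2}, with $M=16\sqrt d$ and $T=t_1-t\le(m+1)n^2$, then
gives~\eqref{eq:dense}.

Suppose that~\eqref{eq:claim} fails. For $y\in\mathcal Y=\Z^d\cap\B(y_*,n/16)$, define
\[
  \psi_y(t,x)=u(t,x)+\|x-y\|^2,\qquad\Psi_y(t)=\inf_{x\in\R^d}\psi_y(t,x)\ge0 .
\]
Choose $x_{y,t}$ with $\psi_y(t,x_{y,t})\le\Psi_y(t)+1$. Evaluating $\psi_y(t_1,\cdot)$ at a
point where~\eqref{eq:claim} fails shows that $\Psi_y(t_1)\le n^2/32$.

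Consider a time $t$ of the box at which $\Psi_y(t)\le3n^2/64$. Then
$\psi_y(t,x_{y,t})\le n^2/16$. Hence $\|x_{y,t}-y\|\le n/4$ and $u(t,x_{y,t})<h$. So the cell
of $(t,x_{y,t})$ belongs to the box and is not $h$-high. With $\xi$ the increment from
$x_{y,t}$, we also have
\begin{equation}\label{eq:env}
\begin{aligned}
  \Psi_y(t+1)\le\E\psi_y(t+1,x_{y,t}+\xi)
  &=\psi_y(t,x_{y,t})+2\langle x_{y,t}-y,\E\xi\rangle+\E\|\xi\|^2\\
  &\le\Psi_y(t)+1+\Lambda/2+\Lambda\le\Psi_y(t)+\Lambda_1 .
\end{aligned}
\end{equation}
Let $J=\lfloor n^2/(64\Lambda_1)\rfloor\ge n^2/(128\Lambda_1)$. By induction, these facts hold
for all $t_1\le t<t_1+J$. Over this range, the numbers
\[
  e_y(t)=\Psi_y(t)+\Lambda_1-\Psi_y(t+1)
\]
are nonnegative, and their sum is at most $n^2/32+J\Lambda_1\le5J\Lambda_1$. Call $(y,t)$
\emph{good} if $e_y(t)\le10\Lambda_1$. There are at least $|\mathcal Y|J/2\ge c'n^{d+2}$ good
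pairs.

We bound the number of good pairs that lead to the same cell $\{t\}\times I$. For such a pair,
the function $\psi_y(t+1,\cdot)-\Psi_y(t+1)$ is nonnegative. By~\eqref{eq:env}, its mean under
$P(x_{y,t},\cdot)$ is at most $e_y(t)$. By the minorization, its integral over $I$ is at most
$10\Lambda_1/\delta$. For two such pairs $(y,t)$ and $(y',t)$, the difference of the two
functions is affine, with gradient $2(y'-y)$. An affine function $f$ satisfies
$\int_I|f|\ge\|\nabla f\|_\infty/4$. Hence $\|y-y'\|_\infty\le40\Lambda_1/\delta$.

Each cell thus arises from at most $M_0=(1+80\Lambda_1/\delta)^d$ good pairs. So at least a
fraction $c'/M_0$ of the cells of the box are not $h$-high. With
$\sigma=\min(n_0^{-d-2},c'/M_0)$ this is a contradiction, and~\eqref{eq:dense} is proved.

\medskip\noindent\emph{Step 3: covering.}
Fix an integer $m\ge2/\sigma$ and an integer $i_*$ with $(1-\sigma/2)^{-i_*}>4$. Fix a negative
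power of two $\omega$ with $i_*(m+1)\omega^2\le1$. If $N<4\sqrt d/\omega$, the lemma follows
from~\eqref{eq:T1} with $T=3N^2$. Assume from now on that $N\ge4\sqrt d/\omega$.

For $x$ in a unit cube $I$ we have $u(t,x)\ge\delta\int_Iu(t+1,\cdot)$, and likewise for $1-u$.
So every cell is $(\delta/2)$-high for $u$ or for $1-u$. Replacing $S$ by its complement if
necessary, we find a set $E_0$ of at least $N^{d+2}/2$ cells in $[2N^2,3N^2)\times\cK$ that are
$(\delta/2)$-high for $u$.

Put $h_i=(c_{4m+3})^i\delta/2$. Suppose that $i<i_*$ and that $E_i$ is a set of $h_i$-high
cells, all with times at least $2N^2-i(m+1)\omega^2N^2$. Call a box \emph{dense} if more than a
fraction $1-\sigma$ of its cells lie in $E_i$. If some dense box has side at least $\omega N$,
we stop.

Otherwise, consider the parents of the maximal dense boxes, and let $F$ be their union. These
parents have side at most $\omega N$ and are not dense. They cover $E_i$, because each cell of
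$E_i$ is a dense box. Since $F$ is the disjoint union of the maximal ones among them,
\[
  |E_i|\le(1-\sigma)|F| .
\]
To each parent $[s,s+n^2)\times Q$ associate its \emph{shadow} $[s-mn^2,s)\times Q$. Let
$E_{i+1}$ be the union of the shadows. By~\eqref{eq:dense}, applied to a dense child with
$4m+3$ in place of $m$, all cells of $E_{i+1}$ are $h_{i+1}$-high. Each parent meets $E_i$, so
their times are at least $2N^2-(i+1)(m+1)\omega^2N^2\ge N^2$.

We claim that $|F|\le(1+1/m)|E_{i+1}|$. Fix a unit cube. The time intervals of the shadows over
this cube have a union made of disjoint maximal intervals $[s',s'')$. A shadow inside
$[s',s'')$ satisfies $mn^2\le s''-s'$. The time interval of its parent therefore lies in
$[s',s''+(s''-s')/m)$. Summing lengths over these intervals and over the unit cubes proves the
claim. By the choice of $m$,
\[
  |E_i|\le(1-\sigma/2)|E_{i+1}| .
\]
If the procedure did not stop at some $i<i_*$, we would get $|E_{i_*}|>2N^{d+2}$. This is more
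than the number of cells in $[N^2,3N^2)\times\cK$.

\medskip\noindent\emph{Step 4: conclusion.}
We have found a box of side at least $\omega N$ in which more than a fraction $1-\sigma$ of the
cells are $h_{i_*}$-high. It meets $[N^2,3N^2)\times\cK$, so its initial time satisfies
$t_0\ge N^2$. By~\eqref{eq:dense}, $u(t_0-1,\cdot)$ is bounded below by a positive constant on
its spatial cube. Apply~\eqref{eq:T2} with $n=N$, $M=4\sqrt d/\omega$, $T=t_0-1$ and $y$ the
center of that cube. This gives $u(0,x)\ge c$ for every $x\in\cK$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf-main}

Constants now have the dependence stated in the theorem, and may change from line to line.
By~\eqref{eq:step} we have $\beta\mu\le1$, so $H\ge1$. Put
\[
  v=\sqrt{\beta\mu H/2}=\Big(\frac{\bar p^{2-2/q}+(\beta\mu)^{2-2/k}}2\Big)^{1/2}\in(0,1].
\]
By~\eqref{eq:b} and~\eqref{eq:r}, we have $b\le Cv$ and $cv\le r\le Cv$. The main task is to
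find an integer $t_*\le C/(\beta\mu)$ and a number $\alpha\in[e^{-CH},1]$ such that
\begin{equation}\label{eq:overlap}
  \big\|P_{\beta,p}^{t_*}(\theta,\cdot)-P_{\beta,p}^{t_*}(\theta',\cdot)\big\|_\tv\le1-\alpha
  \qquad\text{whenever }W(\theta),W(\theta')\le128 .
\end{equation}

\paragraph{Rescaling.}
Let $\ell=\underline\tau/(3\sqrt d)$ and $X_t=(\theta_t-\theta^\star)/(\beta\ell)$. Let $P$ be
the kernel of $(X_t)$, whose increment is $\xi=-Y/\ell$. By~\eqref{eq:W}, the set
$\{W\le128\}$ is mapped into $\B(0,R)$, where $R=Kv/(\beta\mu)$ and $K\ge2$ is a large enough
constant. Note that $Rv=KH/2\ge1$.

On $\B(0,6\sqrt dR)$ we have $\|g\|\le L\|\theta-\theta^\star\|\le C_0v\le C_0$. There,
Lemma~\ref{lem:clip} gives $\E\|\xi\|^k\le C$ and $\|\E\xi\|\le Cv$. If $S\subset[-3,3]^d$, a
clean sample in $-\ell S$ has norm at most $\underline\tau$ and is not clipped. Hence
\[
  \PP(\xi\in S)\ge\tfrac12\PP(\varepsilon_\theta\in-\ell S-g)
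  \ge\tfrac12\varkappa(\underline\tau+C_0+1)\,\ell^d\Leb(S).
\]
So $P$ is $v$-regular on $\B(0,6\sqrt dR)$, for some constants $\delta$ and $\Lambda$.

\paragraph{Proof of~\eqref{eq:overlap} for $q\ge2$.}
Let $N$ be the power of two in $[2/v,4/v)$, and let $\cK=[-N/2,N/2)^d$. This cube contains
$\B(0,1/v)$. Apply Lemma~\ref{lem:tube} with radius $1/v$, speed $v$ and
$T=\lceil R/v\rceil\le2K/(\beta\mu)$. Since $v^2T\le KH$,
\[
  P^T(x,\cK)\ge e^{-CH}\qquad\text{for all }x\in\B(0,R).
\]
The cube $[-3N/2,3N/2]^d$ lies in $\B(0,6\sqrt dR)$. On it, $P$ is $(1/N)$-regular with
$4\Lambda$ in place of $\Lambda$. So Lemma~\ref{lem:ks} applies to $\cK$, after a translation.
Integrating its bound against $P^T(x,\cdot)\otimes P^T(x',\cdot)$ gives
\[
  \big\|P^{T+3N^2}(x,\cdot)-P^{T+3N^2}(x',\cdot)\big\|_\tv\le1-ce^{-2CH}
  \qquad\text{for }x,x'\in\B(0,R).
\]
Since $3N^2\le96/(\beta\mu)$ and $H\ge1$, this proves~\eqref{eq:overlap}.

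\paragraph{Proof of~\eqref{eq:overlap} for $q<2$.}
Let $n$ run through the powers of two in $[1,R]$, in decreasing order. Put
\[
  v_n=\max(v,n^{1-k}),\qquad T_n=\lceil2n/v_n\rceil\le3n/v_n .
\]
By Lemma~\ref{lem:tube}, $P^{T_n}(x,\B(0,n))\ge e^{-Cnv_n}$ for every $x\in\B(0,2n)$. The total
time is $T=\sum_nT_n\le6R/v=6K/(\beta\mu)$. Since $k<2$,
\[
  \sum_nnv_n\le C\big(Rv+R^{2-k}\big).
\]
We have $R^{k-1}v\ge v^k(\beta\mu)^{1-k}\ge1/2$, so $R^{2-k}\le2Rv=KH$. The Markov property now
gives $P^T(x,\B(0,1))\ge e^{-CH}$ for all $x\in\B(0,R)$. After one more step,
\[
  P^{T+1}(x,\cdot)\ge\delta e^{-CH}\Leb|_{[0,1)^d},
\]
which proves~\eqref{eq:overlap}.

\paragraph{Contraction.}
We follow \citet{hm11}. Increasing $t_*$ preserves~\eqref{eq:overlap}, so we may assume that
$1/\lambda\le t_*\le C/(\beta\mu)$. Let $Q=P_{\beta,p}^{t_*}$. By Lemma~\ref{lem:drift},
$QW\le W/2+16$. Put $s=\alpha/32$ and, for bounded measurable $f$,
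\[
  [f]=\sup_{\theta\ne\theta'}\frac{|f(\theta)-f(\theta')|}{2+sW(\theta)+sW(\theta')}.
\]
Let $[f]\le1$ and $\Sigma=W(\theta)+W(\theta')$. A maximal coupling of $Q(\theta,\cdot)$ and
$Q(\theta',\cdot)$ gives
\[
  |Qf(\theta)-Qf(\theta')|\le2\|Q(\theta,\cdot)-Q(\theta',\cdot)\|_\tv+s(\Sigma/2+32).
\]
If $\Sigma\ge128$, the right side is at most $2+3s\Sigma/4$. If $\Sigma<128$, it is at most
$2-32s+s\Sigma/2$, by~\eqref{eq:overlap}. Since $s\le1/32$, it is at most $(1-s)(2+s\Sigma)$ in
both cases. Thus $[Qf]\le(1-s)[f]$.

Indicator functions satisfy $[f]\le1/2$. So, for probability measures $\nu,\nu'$,
\begin{equation}\label{eq:contract}
  \|\nu Q^j-\nu'Q^j\|_\tv\le(1-s)^j\Big(1+\frac s2\big(\nu(W)+\nu'(W)\big)\Big).
\end{equation}
Let $\nu(W)<\infty$. Taking $\nu'=\nu Q$ shows that $(\nu Q^j)_j$ is a Cauchy sequence in total
variation. By~\eqref{eq:contract}, its limit $\pi$ does not depend on $\nu$. Replacing $\nu$ by
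$\nu P_{\beta,p}$ shows that $\pi P_{\beta,p}=\pi$. The invariant measure is unique because
$\delta_\theta Q^j\to\pi$ for every $\theta$. Lemma~\ref{lem:drift}, convergence on the
truncations of $W$ and monotone convergence give $\pi(W)\le16$.

Finally, apply~\eqref{eq:contract} with $\nu=\delta_{\theta_0}$, $\nu'=\pi$ and
$j=\lfloor T/t_*\rfloor$. We get
\[
  \big\|\delta_{\theta_0}P_{\beta,p}^T-\pi\big\|_\tv
  \le2W(\theta_0)(1-s)^{T/t_*}\le2W(\theta_0)(1-s/t_*)^T .
\]
Since $s/t_*\ge\beta\mu e^{-CH}$, the theorem follows from~\eqref{eq:W}. \qed

\subsection{Proofs of Proposition~\ref{prop:error} and Corollary~\ref{cor:tuning}}\label{sec:pf-cor}

Proposition~\ref{prop:error} follows from Lemma~\ref{lem:drift}, from~\eqref{eq:W} and from the
bound $\pi_{\beta,p}(W)\le16$.

In the first item of the corollary, \eqref{eq:step} holds and $H=1+32\chi(1+a)^2/\gamma$ is
bounded. Moreover
\[
  r=\frac{B_q\eta^{1-1/q}}\mu\Big(\frac1\gamma+\frac1{\sqrt8(1+a)}\Big)
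  \le\frac{3B_q\eta^{1-1/q}}{2\gamma\mu}.
\]
The error bound follows from Proposition~\ref{prop:error}. The bound on $T$ follows from
Theorem~\ref{thm:main}, because $\beta$ and $r^2$ are both of order $\eta^{2-2/q}$.

In the second item, $H\le2$ and $r^2$ is of order $\beta$. With the stated step size,
Theorem~\ref{thm:main} bounds the distance by $CT(1+\|\theta_0-\theta^\star\|^2)T^{-3}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf-lower}

Here $\mu=L=1$ and $\gamma=1-2\eta$. Constants depend only on $d$ and $q$. We take $\beta$ and
$\bar p$ small enough, so that in particular~\eqref{eq:step} holds.

\paragraph{Construction.}
Define
\[
  s=\begin{cases}\bar p/2&\text{if }\bar p>\beta/2\quad\text{(case A)},\\
  2\beta/(2+\beta)&\text{if }\bar p\le\beta/2\quad\text{(case B)},\end{cases}
  \qquad\varrho=s^{1-1/q},\qquad h=\frac{\varrho^2}{16\beta}.
\]
Then $\max(\bar p,\beta)/4\le s\le\max(\bar p,\beta)$. This gives
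\begin{equation}\label{eq:hH}
  \varrho^2\le\beta H\qquad\text{and}\qquad H\le1+512h .
\end{equation}
If $h\ge3$, let $\mathcal S$ be the shell $\{\varrho\le\|\theta\|\le3\varrho\}$. If $h<3$, let
$\mathcal S$ be empty and redefine $\varrho=\sqrt{48\beta}$ and $h=3$. In either event
$\varrho\le1$, $2\varrho\le14\sqrt{\beta H}$ and $h\ge\max(3,H/513)$.

Let $Z$ be a standard Gaussian vector. For $\theta\notin\mathcal S$, put
$\wG(\theta)=\theta+Z$. For $\theta\in\mathcal S$, put
\[
  \wG(\theta)=\begin{cases}-\theta+Z&\text{with probability }1-s,\\
  (2/s-1)\theta&\text{with probability }s.\end{cases}
\]
The mean is $\theta$ everywhere. The rare value contributes at most $s(6\varrho/s)^q=6^q$ to
$\E\|\varepsilon_\theta\|^q$. With probability at least $1/2$, the noise is Gaussian with
identity covariance and a mean of norm at most $6$. So Assumptions~\ref{a:mom}
and~\ref{a:diff} hold with $A_q=0$ and uniform constants. For $\underline\tau$, use the remark
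after Assumption~\ref{a:diff}.

All outliers are equal to zero. Then $P_{\beta,p}f-f=(1-\eta)(P_0f-f)$, where $P_0$ is the
kernel conditioned on a clean sample. It is therefore enough to bound $P_0f-f$.

\paragraph{Clipped Gaussian samples.}
Let $\Pi$ be the projection onto the closed ball of radius $\tau_\theta$. Let $u=\pm\theta$ be
the mean of the Gaussian part of $\wG(\theta)$. By symmetry of $Z$,
\[
  \langle u,\E\Pi(Z+u)\rangle=\tfrac12\E\langle u,\Pi(Z+u)-\Pi(Z-u)\rangle .
\]
Since $\Pi$ is monotone and $1$-Lipschitz, the inner product on the right lies in
$[0,2\|u\|^2]$. It equals $2\|u\|^2$ when neither point is clipped, which has probability at
least $1-4\bar p\ge1/2$. Hence
\begin{equation}\label{eq:gmean}
  \|u\|^2/2\le\langle u,\E\Pi(Z+u)\rangle\le\|u\|^2 .
\end{equation}
We also use Gaussian concentration \citep[Theorem~5.5]{blm13}: if $F$ is $K$-Lipschitz, then
$\E e^{F(Z)}\le e^{\E F(Z)+K^2/2}$. Put $U(\theta)=\|\theta\|^2/(16\beta)$, so that
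\[
  U(\theta-\beta Y)=U(\theta)-\langle\theta,Y\rangle/8+\beta\|Y\|^2/16 .
\]

\paragraph{Leaving the ball $\B(0,\varrho)$.}
Let $\|\theta\|<\varrho$. By the Cauchy--Schwarz inequality, \eqref{eq:gmean}, concentration
and the bound $\|Y\|\le\|Z\|+1$,
\[
  e^{-U}P_0e^{U}\le\big(\E e^{-\langle\theta,Y\rangle/4}\big)^{1/2}
  \big(\E e^{\beta\|Y\|^2/8}\big)^{1/2}
  \le e^{-3\|\theta\|^2/64+C\beta}=e^{\beta(C-3U/4)} .
\]
The right side exceeds one only when $U$ is below a constant. So $P_0e^U-e^U\le C\beta$ on the
ball. Stopping the chain at its first exit, where $U\ge h$, gives
\begin{equation}\label{eq:exit}
  \PP\big(\|\theta_T\|\ge\varrho\mid\theta_0=0\big)\le(1+C\beta T)e^{-h}.
\end{equation}

\paragraph{Entering the ball $\B(0,\varrho)$.}
Let $f=e^{-U}$, so that $P_0f\le f\,\E e^{\langle\theta,Y\rangle/8}$. For
$\theta\notin\mathcal S$, \eqref{eq:gmean} and concentration give
$\E e^{\langle\theta,Y\rangle/8}\le e^{17\|\theta\|^2/128}\le e^{3\beta U}$. Hence
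\begin{equation}\label{eq:outer}
  P_0f-f\le3\beta Ue^{-(1-3\beta)U}\le C\beta e^{-U/2}\qquad\text{outside }\mathcal S .
\end{equation}
We claim that $P_0f\le f$ on $\mathcal S$. There, a step from the Gaussian part multiplies $f$
on average by at most
\[
  e^{-\|\theta\|^2/16+\|\theta\|^2/128}\le1-\|\theta\|^2/40 .
\]
In case B, the rare value has probability $s>\bar p$, so it is not clipped. It equals
$2\theta/\beta$ and sends $\theta$ to $-\theta$. This leaves $f$ unchanged, and the claim
follows.

In case A, we have $\PP(\|\wG(\theta)\|>t)\le s+\PP(\|Z\|>t-3)$ and $\bar p=2s$. So
$\tau_\theta\le C\sqrt{\log(1/s)}$. For small $s$, this gives $\|\theta\|\tau_\theta\le8$ and
$s\tau_\theta\le\varrho/20$. The rare value multiplies $f$ by at most
$e^{\|\theta\|\tau_\theta/8}\le1+\|\theta\|\tau_\theta/4$. Therefore
\[
  P_0f/f\le1-\|\theta\|^2/80+s\tau_\theta\|\theta\|/4\le1 ,
\]
and the claim follows again.

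Suppose that $\mathcal S$ is not empty. Beyond the shell we have $U\ge9h$. So the claim
and~\eqref{eq:outer} give $P_0f-f\le C\beta e^{-4h}$ on $\{\|\theta\|\ge\varrho\}$. If
$\mathcal S$ is empty, then $h=3$ and the same bound follows from~\eqref{eq:outer} alone.
Start from a point of norm $2\varrho$, where $f=e^{-4h}$. Stopping at the first entrance into
the ball, where $f\ge e^{-h}$, gives
\begin{equation}\label{eq:enter}
  \PP\big(\|\theta_T\|<\varrho\big)\le(1+C\beta T)e^{-3h}.
\end{equation}

\paragraph{Conclusion.}
Take $T=\lfloor e^h/(8C\beta)\rfloor$. Since $h\ge3$, both~\eqref{eq:exit}
and~\eqref{eq:enter} are smaller than $1/4$. The two laws of $\theta_T$ are then at distance
more than $1/2$, so one of them is at distance more than $1/4$ from $\pi_{\beta,p}$. By
monotonicity, the same holds at all earlier times. The theorem follows since $h\ge H/513$. \qed

\subsection{Proof of Proposition~\ref{prop:gauss}}\label{sec:pf-gauss}

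The threshold $\tau_\theta$ is finite, even and $1$-Lipschitz. It is bounded below by some
$\underline\tau>0$, because $Z$ has a bounded density. So Theorem~\ref{thm:main} applies for
small $\beta$. The clipped gradient $Y$ is the median of $-\tau_\theta$, $G(\theta)$ and
$\tau_\theta$. For a fixed value of $Z$ and of the corruption indicator, it is
$(2/\eta)$-Lipschitz in $\theta$. The update map is therefore nondecreasing when
$\beta\le\eta/2$.

Put $x_0=\eta\underline\tau/6$. For $\theta\in[x_0,3x_0]$, the outlier is not clipped. The upper
bound in~\eqref{eq:gmean} holds for any threshold, so
\[
  \E Y\le(1-\eta)\theta-2\theta\le-x_0 .
\]
Also $|Y|\le|\theta|+\tau_0$. Hence there are $l>0$ and $c_1\in(0,1)$, independent of $\beta$,
such that $\E e^{lY}\le1-c_1$ on $[x_0,3x_0]$.

Let $f(\theta)=e^{-l(\theta-x_0)/\beta}$ and $\epsilon=2e^{-lx_0/\beta}$. Then
$P_{\beta,p}f=f\,\E e^{lY}$. For $\theta>3x_0$ and small $\beta$, this is at most
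$f(\theta)e^{l(\theta+\tau_0)}\le\epsilon/2$. Taking $\beta$ so small that $\epsilon\le c_1$, we
obtain
\[
  P_{\beta,p}f\le(1-\epsilon)f+\epsilon/2\qquad\text{on }[x_0,\infty).
\]
Run two chains $\theta_t^\pm$ from $\pm2x_0$ with the same randomness. They satisfy
$\theta_t^-\le\theta_t^+$ for all $t$. Put
\[
  \Phi_t=\big(1-f(\theta_t^+)-f(-\theta_t^-)\big)_+,\qquad\text{so that }\Phi_0=1-\epsilon .
\]
If $\Phi_t>0$, then $\theta_t^+>x_0$ and $\theta_t^-<-x_0$. The kernel commutes with
$\theta\mapsto-\theta$, so the bound on $P_{\beta,p}f$ applies to both chains. It gives
$\E\Phi_{t+1}\ge(1-\epsilon)\E\Phi_t$. Therefore
\[
  \PP(\theta_T^+>0)-\PP(\theta_T^->0)=\PP(\theta_T^-\le0<\theta_T^+)\ge\E\Phi_T\ge(1-\epsilon)^{T+1}.
\]
By uniqueness, $\pi_{\beta,p}$ is symmetric. So the laws of $\theta_T^+$ and $\theta_T^-$ are at
the same distance from it. The result follows with $\theta_0=2x_0$ and $c=lx_0$. \qed

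\subsection{Proof of Proposition~\ref{prop:breakdown}}\label{sec:pf-break}

By hypothesis, we can choose $K$ such that
\[
  \eta K>1-2\eta\qquad\text{and}\qquad
  K\eta^{1/q}\Big(1+\Big(\frac\eta{1-\eta}\Big)^{q-1}\Big)^{1/q}<A_q .
\]
For $s>\eta$ close to $\eta$, let $S$ take the values $K$, $0$ and $-Ks/(1-2s+\eta)$, with
probabilities $s$, $s-\eta$ and $1-2s+\eta$. Then $\E S=0$. If $s$ is close enough to $\eta$, we
also have $S>-K$ and $(\E|S|^q)^{1/q}\le A_q$.

Put $\wG(\theta)=(1+S)\theta+Z$, where $Z$ is an independent standard Gaussian. Let the outlier
be $-\tau_\theta$. Assumption~\ref{a:mom} holds. Assumption~\ref{a:diff} holds because
$\PP(S=0)>0$ and the density of $\wG(\theta)$ is uniformly bounded.

The largest value of $|1+S|$ is $1+K$, and it has probability $s>1-p$. Hence
$\tau_\theta/\theta\to1+K$ as $\theta\to\infty$. So $Y/\theta$ is bounded for large $\theta$,
and dominated convergence gives
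\[
  \E Y/\theta\longrightarrow(1-\eta)-\eta(1+K)<0 .
\]
There are thus $x_1>0$ and $c>0$ such that, for $\theta\ge x_1$ and small $\beta$, the next
iterate is positive and
\[
  \E\frac1{\theta-\beta Y}\le\frac{1-c\beta}\theta .
\]
The process $(1-c\beta)^{-t}/\theta_t$, stopped when $\theta_t$ first falls below $x_1$, is
therefore a positive supermartingale. If $\theta_0\ge2x_1$, the maximal inequality shows that
it is stopped with probability at most $1/2$. It converges almost surely to a finite limit, so
$\theta_t\to\infty$ almost surely on the event that it is never stopped. \qed

\end{document}
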